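# The optimal number of machines for directional false discovery rate control via edgewise aggregation in Gaussian graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine how many machines can be used when the signed edges of a Gaussian graphical model are selected by combining local summaries separately for each pair of nodes. The graph has $p$ nodes and maximal degree $d$, the $n$ observations are split equally over $K$ machines, and each machine sends $B$ bits per pair. We assume bounded absolute row sums for the covariance and precision matrices, $d^4p^{\epsilon}\le n/K\le p$ and $KBd^3\le p^{1-\epsilon}$. For $d\ge2$, the critical order is $K_\star=\sqrt{n/(d+\log p)}$. If $K/K_\star\to\infty$ and $d\to\infty$, then for every such procedure there is a model, with all edges far above the pooled detection level, in which its power is asymptotically no larger than its directional false discovery rate. If $K=o(K_\star)$, a new procedure with $B=O(\log p)$ controls this rate asymptotically and has power tending to one at the pooled signal level. That procedure is not computationally efficient.

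**Keywords:** Directional false discovery rate, Gaussian graphical models, distributed inference, meta-analysis, minimax lower bound.

## 1. Introduction

The signs of the entries of a Gaussian precision matrix determine whether conditional dependencies are positive or negative. The directional false discovery rate (FDR) therefore counts wrong signs, as well as spurious edges, as errors. Liu (2013) established FDR control for Gaussian graphical models, and Javanmard and Javadi (2019) established directional control for the debiased Lasso in regression.

Nezakati and Pircalabelu (2023) treated graphical models whose data are held by $K$ machines. For each pair of nodes, they form a weighted average of local debiased graphical Lasso estimates (Jankova and van de Geer, 2015) and apply a data-driven threshold. Their guarantee requires $K=O(n^{1/4}/(d\log p))$. For estimation, averages of debiased estimators are known to retain the pooled rate up to order $\sqrt{n/\log p}/d$ machines. See Lee et al. (2017) and Battey et al. (2018) for regression, and Xu et al. (2016) for graphical models.

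These are sufficient conditions for particular estimators. Lower bounds are available for sparse estimation under limited communication (Shamir, 2014; Braverman et al., 2016), for the number of bits needed for distributed selection in regression (Su et al., 2015), and for combining tests of a global null (Vuursteen et al., 2023). We know of no earlier bound on the number of machines that allows every choice of local summaries and of rules for combining them pair by pair.

We prove such a bound and show that it is attained. For equal local sample sizes, bounded row sums, and conditions (C1)–(C2) below on the degree, dimension and message length, the critical order for $d\ge2$ is
$$K_\star=\sqrt{\frac{n}{d+\log p}}.$$
For $d\ge\log p$, this exceeds the order known for averaging by a factor of order $\sqrt{d\log p}$. We also show that this gain is unavailable if every sign must be correct.

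The reason for the gain is as follows. An estimated entry is distorted by common neighbours that are too weak to be detected locally, a mechanism identified for a single sample by Ren et al. (2015). After aggregation, however, the edges to these neighbours are discovered, and they enlarge the denominator of the false discovery proportion. To damage the FDR, the neighbours must be shared by many pairs. If they are shared too heavily, they form a dense subgraph that a single machine can detect. The order $K_\star$ balances these two effects.

Section 2 defines the model and the class of procedures. Section 3 constructs a local estimator, and Section 4 states the guarantees and lower bounds. Section 5 discusses their scope. All proofs are in the appendices.

## 2. Preliminaries and notation

Each of $K$ machines holds $m=n/K$ independent observations from $\mathcal N_p(0,\Sigma)$, and $\Theta=\Sigma^{-1}$. For a matrix $A$, let $\|A\|_\infty$ be its largest absolute entry, $|||A|||$ its largest absolute row sum, and $|A|$ its entrywise absolute value. The entrywise product is denoted by $\circ$.

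Fix $\Lambda>1$. The class $\mathcal G$ consists of the precision matrices with at most $d$ nonzero off-diagonal entries per row and with $|||\Theta|||,|||\Sigma|||\le\Lambda$. An edge is a pair $e=(a,b)$, $a<b$, with $\Theta_e\ne0$, and $s$ is the number of edges. The subclass $\mathcal G(\tau)$ requires $s\ge1$ and $|\Theta_e|\ge\tau$ for every edge. We write
$$\ell=\log p,\qquad p_1=\binom p2,\qquad \sigma_{ab}^2=\Theta_{aa}\Theta_{bb}+\Theta_{ab}^2,$$
$$\tau_\star=\frac{\sqrt{\ell(d+\ell)}}m=\frac K{K_\star}\sqrt{\frac\ell n}.$$

A procedure selects pairs and gives each a sign. Let $N_+$ count the selected edges with the correct sign, and let $N_-$ count all other selected pairs. Then
$$\mathrm{FDP}_{\rm dir}=\frac{N_-}{(N_++N_-)\vee1},\qquad \mathrm{FDR}_{\rm dir}=\mathbb E\,\mathrm{FDP}_{\rm dir},\qquad \mathrm{Power}_{\rm dir}=\frac{\mathbb EN_+}{s\vee1}.$$

We call a procedure **edgewise** if it has the following form.

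1. For each pair $e$, machine $k$ sends a $B$-bit message $M_{e,k}$, which may be any function of its entire sample.
2. The centre computes a real score $U_e$, which may be any function of $M_{e,1},\dots,M_{e,K}$.
3. It selects $e$, with the sign of $U_e$, if $|U_e|\ge\hat t$. The threshold $\hat t>0$ may depend on all the data.

The functions may depend on $e$, on $k$ and on a shared random seed. This class contains the finite-precision versions of inverse-variance weighting, medians, majority votes and signed $p$-value combinations. Some limit on precision is needed, since one real number can encode a whole dataset.

For a fixed $\epsilon\in(0,1)$, we use two conditions, which are discussed in Appendix A.

**(C1)** $d^4p^\epsilon\le m\le p$ and $K\le p$.

**(C2)** $KBd^3\le p^{1-\epsilon}$.

Limits are taken as $p\to\infty$, and inequalities in the proofs hold for large $p$. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $\Lambda$ and $\epsilon$.

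## 3. Refitted debiased estimator

The estimator uses $d$ and $\Lambda$. Choose an integer $m_0\in[m/(2\ell),m/5]$ and put $\lambda=\sqrt{\ell/m_0}$. Each machine sets aside four blocks of $m_0$ observations, with sample covariances $\hat\Sigma_0,\dots,\hat\Sigma_3$. Its remaining observations form the main block, with sample covariance $\hat\Sigma$. Sample covariances are not centred.

**Step 1: pilot.** As in the CLIME estimator of Cai et al. (2011), we start from an approximate inverse. Minimize $\|A\hat\Sigma_0-I\|_\infty$ over symmetric $A$ with $|||A|||\le\Lambda$. Set to zero the entries of magnitude at most $100\Lambda^3\lambda$, and call the result $P$. Define
$$\hat\sigma^2_{ab}=P_{aa}P_{bb}+P_{ab}^2,\qquad Y_j=P-P\hat\Sigma_jP,\qquad \xi_{ab}=m_0(Y_1)_{ab}^2-\hat\sigma_{ab}^2.$$
The score $\xi_{ab}$ estimates the scaled squared error of $P_{ab}$.

**Step 2: locating concentrated error.** A configuration is a list $(J_1,\dots,J_{p^2})$ of possibly empty sets of nodes. We require $|J_t|\le2d$ for every $t$, and $N_a:=\#\{t:a\in J_t\}\le H:=d\lceil\ell\rceil$ for every node $a$. A pair is *covered* if some $J_t$ contains both its nodes. Consider the probability measure
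$$\mu(J_1,\dots,J_{p^2})\propto\exp\Big(\beta\sum_{e\text{ covered}}\xi_e-3\ell\sum_t|J_t|\Big),\qquad \beta=c_0\sqrt{\frac\ell{d+\ell}},\tag{1}$$
where $c_0\le1$ is a small constant depending on $\Lambda$. Let $\Pi$ be the symmetric matrix with zero diagonal and entries $\Pi_e=\mu(e\text{ is covered})$.

**Step 3: refitting and debiasing.** Put $P_j=P+\Pi\circ Y_j$ for $j=2,3$, and
$$\check\Theta=P_2+P_3-P_2\hat\Sigma P_3.$$

Each machine sends $\check\Theta_e$, and the first also sends $\hat\sigma_e^2$. These numbers are clipped to $[-2\Lambda^2,2\Lambda^2]$ and rounded to multiples of $1/n$, so $B=O(\ell)$. Let $\bar\Theta$ be the average of the received estimates.

Step 2 is a smooth version of a submatrix scan (Butucea and Ingster, 2013). The use of exponential weights for stability is borrowed from McSherry and Talwar (2007), and their analysis by Stein's identity from Leung and Barron (2006). The two independent refits in Step 3 follow Newey and Robins (2018).

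Let $\bar W$ be the average of $\hat\Sigma-\Sigma$ over the machines. Call an edge *strong* if $|\Theta_e|\ge\theta_1:=\ell(n^{-1/2}+d\lambda^2)$, and let $s_1$ be the number of strong edges. Put $\tau_0=\sqrt{\ell(d+\ell)}/m_0$.

**Lemma 1** *Assume (C1) and $\Theta\in\mathcal G$. There are a matrix $\Delta$ and an event of probability $1-o(1)$, both determined by the pilots, such that on this event $\max_e|\hat\sigma_e^2-\sigma_e^2|\le C\lambda$ and:*

*(i) with conditional probability $1-o(1)$, $\ \|\bar\Theta-\Theta+\Theta\bar W\Theta-\Delta\|_\infty\le n^{-1/2}\ell^{-2}$;*

*(ii) $\|\Delta\|_\infty\le Cd\lambda^2$ and $|||\Delta|||\le Cd^2\lambda^2$;*

*(iii) for every $x\ge C$, at most $Cs_1/x$ pairs satisfy $|\Delta_e|>x\tau_0+n^{-1/2}$.*

See Appendix B.1 for the proof. Part (ii) gives the usual order of the bias. The improvement comes from part (iii), in which the number of exceptions is measured against edges that are easy to discover.

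## 4. Controlling the directional false discovery rate edge by edge

### 4.1 Directional FDR control via the refitted estimator

Let $n'=K(m-4m_0)$ and $U_e=\sqrt{n'}\,\bar\Theta_e/\hat\sigma_e$, with $U_e=0$ if $\hat\sigma_e^2\le0$. We keep the threshold of Nezakati and Pircalabelu (2023). Write $G(t)=\mathbb P(|\mathcal N(0,1)|\ge t)$, $R(t)=\#\{e:|U_e|\ge t\}$ and $t_p=(2\log p_1-2\log\log p_1)^{1/2}$. For a fixed $q\in(0,1)$, set
$$\hat t=\inf\{0\le t\le t_p:\ p_1G(t)\le q\,(R(t)\vee1)\},\tag{2}$$
and set $\hat t=\sqrt{2\log p_1}$ if no $t$ qualifies. The resulting procedure is edgewise.

**Theorem 2** *Assume (C1) and $K=o(K_\star)$, and take $m_0=\lfloor m\max\{\sqrt{K/K_\star},1/\ell\}\rfloor$. Then, uniformly over $\mathcal G$, the threshold (2) gives*
$$\mathrm{FDP}_{\rm dir}\le q+o_p(1)\qquad\text{and}\qquad\mathrm{FDR}_{\rm dir}\le q+o(1).$$

See Appendix B.2 for the proof. The theorem needs no minimal signal, no irrepresentability condition and no separate bound on the number of highly correlated pairs.

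**Theorem 3** *(a) In the setting of Theorem 2, fix $\eta>0$. If $s\ge1$ and every edge satisfies*
$$|\Theta_e|\ge(1+\eta)\,\sigma_e\sqrt{2\log(p_1/s)/n},$$
*then $\mathrm{Power}_{\rm dir}\to1$.*

*(b) Assume only (C1), and take $m_0=\lfloor m/5\rfloor$. If $\tau/(\sqrt{\ell/n}+\tau_\star)\to\infty$, then the edgewise procedure with scores $\bar\Theta_e$ and threshold $\tau/2$ has $\mathrm{FDR}_{\rm dir}\to0$ and $\mathrm{Power}_{\rm dir}\to1$, uniformly over $\mathcal G(\tau)$.*

See Appendix B.3 for the proof. Up to the factor $1+\eta$, the signal level in (a) is the one used for the pooled sample in Theorem 3 of Nezakati and Pircalabelu (2023).

### 4.2 A lower bound for all edgewise procedures

**Theorem 4** *Assume (C1) and (C2), and fix $\delta>0$. There are $c>0$, $d_0$ and $p_0$, depending only on $\delta,\epsilon,\Lambda$, such that every edgewise procedure has the following properties when $p\ge p_0$.*

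*(a) If $d\ge d_0$, then for some $\Theta\in\mathcal G(c\tau_\star)$,*
$$\mathrm{Power}_{\rm dir}\le\mathrm{FDR}_{\rm dir}+\delta.$$

*(b) If $d\ge2$, then for some $\Theta\in\mathcal G(c\,d\ell/m)$ with $s<2d$, the pair $(1,2)$ is an edge and is selected with the correct sign with probability at most $1/2+\delta$.*

See Appendix B.4 for the proof. The matrices used there satisfy the structural assumptions of Nezakati and Pircalabelu (2023), as explained in Appendix A.

**Remark 5** Suppose that $K/K_\star\to\infty$, so that $\tau_\star$ is of larger order than $\sqrt{\ell/n}$. For $d\ge d_0$, part (a) limits the worst-case power of a level-$q$ procedure to $q+\delta$. For $2\le d<d_0$, part (b) with $\delta=1/4$ bounds it by $1-1/(8d)$. Thus the order $K_\star$ in Theorems 2 and 3(a) cannot be increased. By Theorem 3(b), $\tau_\star$ is the exact order of the required signal in this regime, provided $B\ge C\ell$. Part (b) also shows that recovering *all* signs at the level $\sqrt{\ell/n}$ requires $K=O(\sqrt{n/\ell}/d)$.

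### 4.3 Failure of the averaged debiased graphical Lasso

Let $\hat\Theta_k$ be the graphical Lasso with an off-diagonal penalty, computed from the sample covariance $S_k$ of all the data on machine $k$. Put $\hat\Theta^{\rm deb}_k=2\hat\Theta_k-\hat\Theta_kS_k\hat\Theta_k$ and $w_{ab,k}=m/(\hat\Theta_{aa,k}\hat\Theta_{bb,k}+\hat\Theta_{ab,k}^2)$. Nezakati and Pircalabelu (2023) apply (2) to
$$\hat U_e=\frac{\sum_kw_{e,k}\hat\Theta^{\rm deb}_{e,k}}{(\sum_kw_{e,k})^{1/2}}.$$

**Proposition 6** *Assume (C1), $d\ge2$, and local penalties of at least $3\sqrt{\ell/m}$. If $K\ge24\sqrt{n/\ell}/g$ for an integer $1\le g\le d$, then for some $\Theta\in\mathcal G$ this procedure has*
$$\mathrm{FDR}_{\rm dir}\ge\frac{d-1}{d-1+2g}-o(1).$$

See Appendix B.5 for the proof. In particular, suppose that $d\to\infty$ and $\sqrt{n/\ell}/d\ll K\ll K_\star$. With these penalties the worst-case directional FDR tends to one, while Theorem 2 still applies to the refitted estimator.

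## 5. Conclusion

For equal splits, bounded row sums, $d\ge2$ and conditions (C1)–(C2), edgewise aggregation retains pooled performance in signed edge selection up to order $\sqrt{n/(d+\log p)}$ machines and no further. Beyond that order, the required signal grows linearly in $K$.

The limit concerns the aggregation rule. A centre that receives the local sample covariances and processes their entries jointly can reproduce the pooled analysis. We do not claim that the restriction on $d$ in (C1) is optimal. Evaluating (1) directly takes exponential time, and we do not know whether a polynomial-time edgewise procedure reaches $K_\star$ when $d$ grows.

## Appendix A. Preliminary assumptions and tools

Conditions (C1)–(C2) allow values of $K$ on both sides of $K_\star$. For example, they hold with $\epsilon=1/(80r)$ when $n\le p\le n^r$, $d\le n^{1/8}$, $B\le n^{1/8}$ and $K\le n^{1/20}K_\star$.

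We repeatedly use two consequences of (C1). First, $d^2\lambda\ell^j\to0$ for every fixed $j$. Second, by Bernstein's inequality, the sample covariance of each block is within $25\Lambda\lambda$ of $\Sigma$ in $\|\cdot\|_\infty$, except with probability $O(p^{-100})$. We call such a block *regular*.

The matrices in Theorem 4 and Proposition 6 satisfy $|||\Theta-I|||=O(p^{-\epsilon/3})$. Hence $|||\Sigma\otimes\Sigma-I|||\to0$, which gives the irrepresentability and eigenvalue assumptions of Nezakati and Pircalabelu (2023). Their two sets of highly correlated pairs are empty for these matrices, and their sparsity condition follows from (C1).

We use two published inequalities.

**Gaussian approximation** (Zaitsev, 1987). Let $\zeta_i$ be independent centred vectors in $\mathbb R^2$ such that, for all $u,v\in\mathbb R^2$ and $j\ge3$,
$$|\mathbb E\langle\zeta_i,u\rangle^2\langle\zeta_i,v\rangle^{j-2}|\le\tfrac12j!\,(\alpha\|v\|_2)^{j-2}\,\mathbb E\langle\zeta_i,u\rangle^2.$$
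Compare $\sum_i\zeta_i$ with a centred Gaussian vector of the same covariance. The probability that either lies in a Borel set exceeds the probability that the other lies in its $\delta$-neighbourhood by at most $Ce^{-\delta/(C\alpha)}$.

**Maximal correlation** (Gebelein, 1941). If two jointly normal variables have correlation $\varrho$, then square-integrable functions of them have correlation at most $|\varrho|$ in absolute value.

## Appendix B. Proofs of the main theorems and lemmas

### B.1 Proof of Lemma 1

Condition on all the pilot blocks, and suppose that they are regular. Since $\Theta$ is feasible in Step 1, the minimizer $A$ satisfies $\|A\hat\Sigma_0-I\|_\infty\le25\Lambda^2\lambda$. From $A-\Theta=(A\Sigma-I)\Theta$ we get $\|A-\Theta\|_\infty\le50\Lambda^3\lambda$. After thresholding, $E=\Theta-P$ satisfies
$$|E_{ab}|\le\min\{|\Theta_{ab}|,C\lambda\},\qquad |||E|||\le Cd\lambda.\tag{3}$$
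This gives the assertion on $\hat\sigma_e^2$. Also, $\mathbb EY_j=P-P\Sigma P=E-E\Sigma E$.

On one machine, put $W=\hat\Sigma-\Sigma$ and $E_j=\Theta-P_j=E-\Pi\circ Y_j$. Expanding gives
$$\mathcal R:=\check\Theta-\Theta+\Theta W\Theta=-E_2\Sigma E_3+E_2W\Theta+\Theta WE_3-E_2WE_3.$$
Given block 1, the matrices $E_2,E_3,W$ are independent. Therefore
$$\mathbb E\mathcal R=-\mathbb E[\tilde E\Sigma\tilde E],\qquad \tilde E=E-\Pi\circ E+\Pi\circ(E\Sigma E).$$
Let $\Delta$ be the average of $\mathbb E\mathcal R$ over the machines. Since $\|\tilde E\|_\infty\le C\lambda$ and $|||\tilde E|||\le Cd\lambda$, part (ii) follows.

The rows of $\Pi$ sum to at most $2dH$. When all blocks are regular, we thus have $\|E_j\|_\infty\le C\lambda$, $|||E_j|||\le Cd^2\ell\lambda$ and $\|\mathcal R\|_\infty\le Cd^2\ell\lambda^2$. Each entry of $\mathcal R$ has $L^2$ norm $O(p^2)$, so truncating it at this bound changes its mean by $O(p^{-48})$. By Hoeffding's inequality over the machines, the average of $\mathcal R$ is entrywise within
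$$Cd^2\ell\lambda^2\sqrt{\ell/K}+O(p^{-48})=o(n^{-1/2}\ell^{-2})$$
of $\Delta$, with probability $1-o(1)$. Clipping is inactive on regular blocks, and rounding contributes at most $1/n$. This proves (i).

For (iii), let $\mathsf S$ be the adjacency matrix of the strong edges, with degrees $d_b$. Put $E^\circ=\mathsf S\circ(E-\Pi\circ E)$. By (3), $|||\tilde E-E^\circ|||\le d\theta_1+C\lambda+Cd^2\lambda^2$. As $\lambda^2\le\tau_0$, this gives
$$\|\tilde E\Sigma\tilde E-E^\circ\Sigma E^\circ\|_\infty\le n^{-1/2}+C\tau_0.$$
Let $F_{ac}$ be the average over the machines of $E_{ac}^2\,\mathbb E(1-\Pi_{ac})$, and let $v_b$ be column $b$ of $|\Sigma|\mathsf S/\Lambda$. The inequality
$$2|E^\circ_{ac}E^\circ_{c'b}|\le(1-\Pi_{ac})E_{ac}^2\,\mathsf S_{c'b}+\mathsf S_{ac}(1-\Pi_{c'b})E_{c'b}^2$$
yields
$$|\Delta_{ab}|\le\tfrac\Lambda2\{(Fv_b)_a+(Fv_a)_b\}+n^{-1/2}+C\tau_0.\tag{4}$$

The entries of $v_b$ lie in $[0,1]$ and sum to at most $d_b$. Thus $v_b$ is a convex combination of indicators of sets of size at most $d_b$. Lemma 7, applied to the union of such a set with $I$, gives $1_I^\top Fv_b\le C\tau_0d_b$ whenever $|I|\le d_b$.

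Let $I_b=\{a:(Fv_b)_a>x\tau_0/(2\Lambda)\}$, which is empty if $d_b=0$. The last bound shows that $\min\{|I_b|,d_b\}\le Cd_b/x$, so $|I_b|\le Cd_b/x$ for large $x$. By (4), every pair counted in (iii) has $a\in I_b$ or $b\in I_a$. Summing over $b$ proves (iii). ∎

### B.2 Proof of Theorem 2

Take any sequence in $\mathcal G$, and condition on pilots for which Lemma 1 holds. Put
$$\theta_e=\sqrt{n'}\,\Theta_e/\sigma_e,\qquad T_e=-\sqrt{n'}\,(\Theta\bar W\Theta)_e/\sigma_e.$$
The $T_e$ are independent of the pilots, and $n'/n\to1$. With probability $1-o(1)$, for all $e$,
$$U_e=(1+O(\lambda))(\theta_e+T_e+r_e),\qquad|r_e|\le C\sqrt n|\Delta_e|+C\ell^{-2}.\tag{5}$$

Our choice of $m_0$ gives $w:=\tau_0\sqrt{n/\ell}\to0$. Let $\mathcal E$ contain the pairs with $\sqrt n|\Delta_e|>\sqrt{w\ell}+1$. Let $\mathcal M$ contain the other pairs with $\sqrt n|\Delta_e|>1/\ell$. Lemma 1(iii) with $x=w^{-1/2}$, and Lemma 1(ii), give
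$$|\mathcal E|\le C\sqrt w\,s_1,\qquad|\mathcal M|\le Cpd^2\lambda^2\sqrt n\,\ell\le p^{3/2}.$$

A strong edge has $|\theta_e|\ge c\ell(1+\sqrt n\,d\lambda^2)$. By Lemma 8(a), $\max_e|T_e|\le3\sqrt\ell$ with probability $1-o(1)$. Since $\hat t\le2\sqrt\ell$, (5) and Lemma 1(ii) show that all strong edges are then selected. Consequently $\mathcal E$ contributes $o_p(1)$ to $\mathrm{FDP}_{\rm dir}$.

By (5), a false discovery at a threshold $t\in(0,2\sqrt\ell]$ implies
$$|T_e|\ge t-C/\ell\quad\text{if }e\notin\mathcal E\cup\mathcal M,\qquad |T_e|\ge t-o(\sqrt\ell)\quad\text{if }e\in\mathcal M.\tag{6}$$
By Lemma 8(b)–(c), the number of false discoveries outside $\mathcal E$ is at most $(1+o_p(1))p_1G(t)$, uniformly over $t\le t_p$. If the set in (2) is nonempty, continuity of $G$ and monotonicity of $R$ give $p_1G(\hat t)\le q(R(\hat t)\vee1)$. These false discoveries then contribute at most $q+o_p(1)$.

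At the alternative threshold $t=\sqrt{2\log p_1}$, Lemma 8(a) bounds the expected number of events (6) by $(1+o(1))p_1G(t)+p^{3/2+o(1)}G(t)$, which tends to zero. Hence $\mathrm{FDP}_{\rm dir}\le q+o_p(1)$ in both cases. Boundedness gives the assertion on its expectation. ∎

### B.3 Proof of Theorem 3

(a) Put $t_s=\sqrt{2\log(p_1/s)}$. This is of order $\sqrt\ell$, because $s\le pd\le p^{5/4}$. All but $o_p(s)$ edges lie outside $\mathcal E$ and have $|T_e|\le\ell^{1/4}$. By (5), these edges satisfy $\operatorname{sign}(\Theta_e)U_e\ge(1+\eta/2)t_s$. It remains to show that $\hat t\le(1+\eta/2)t_s$ with probability $1-o(1)$.

Let $t'=(1+\eta/4)t_s$. If $t'\le t_p$, then $p_1G(t')=o(s)$ and $R(t')\ge s/2$ with probability $1-o(1)$, so $\hat t\le t'$. If $t'>t_p$, then $\hat t\le(1+o(1))t_p\le(1+\eta/2)t_s$.

(b) We have $\|\Theta\bar W\Theta\|_\infty=O_p(\sqrt{\ell/n})$. Apply Lemma 1 with $x=\tau/(4\tau_0)\to\infty$. With probability $1-o(1)$, all but $o(s)$ pairs satisfy $|\bar\Theta_e-\Theta_e|<\tau/2$. Every such pair is classified and signed correctly. ∎

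### B.4 Proof of Theorem 4

**The prior.** Let $r=\lceil1+4/\epsilon\rceil$ and $c_1=r^{-4}$. For an integer $2\le D\le d$ and a number $0<N\le d^{3/2}$, put
$$\kappa=\min\{1,\sqrt{\ell/D}\},\qquad\rho^2=\frac{c_1\ell}{mD\kappa^2},\qquad\pi=\frac N{p-D}.$$
Then $c_1\le m\rho^2\le c_1\ell$. Call $A=\{1,\dots,D\}$ the core, and draw $u$ uniformly from $\{\pm1\}^D$.

Independently, each node $c>D$ is *active* with probability $\pi$. An active node receives a vector $z_c$ of $D$ independent Bernoulli$(\kappa)$ entries. Let $\omega$ record the active nodes and their vectors. Let $\Xi$ be the $D\times(p-D)$ matrix whose column $\Xi_c$ is $\rho\,u\circ z_c$ for active $c$ and zero otherwise. Set
$$\Theta=\begin{pmatrix}I+\Xi\Xi^\top&-\Xi\\-\Xi^\top&I\end{pmatrix}.\tag{7}$$
Equivalently, $X_A$ is standard normal and, given $X_A$, the other variables are independent with $X_c\sim\mathcal N(\Xi_c^\top X_A,1)$. Whenever the degrees are at most $d$, we have $|||\Theta-I|||\le d\rho+d^2\rho^2=O(p^{-\epsilon/3})$, so $\Theta\in\mathcal G$.

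**Part (a).** Fix a small $\gamma\in(0,1/2)$, and take $D=\lfloor d/2\rfloor$ and $N=\gamma D/\kappa$. Condition $\omega$ on the following two requirements:

- every core node has at most $2\gamma D$ neighbours outside the core;
- every core pair has at least $\gamma D\kappa/2$ common neighbours outside the core.

Since $D\kappa\ge\sqrt D$, Chernoff's bounds show that they fail with probability at most $De^{-\gamma D/3}+D^2e^{-\gamma\sqrt D/8}$. This is at most $1/2$ for large $d_0$.

The degrees are now at most $d$. Each of the $h=\binom D2$ core pairs $e=(a,b)$ is an edge with sign $u_e=u_au_b$, and
$$|\Theta_e|\ge\frac{\gamma c_1\ell}{2\kappa m}\ge\frac{\gamma c_1}4\tau_\star.$$
There are at most $2\gamma D^2\le8\gamma h$ other edges, each of magnitude $\rho\ge\tau_\star$. Thus $\Theta\in\mathcal G(\gamma c_1\tau_\star/4)$.

We next show that no threshold separates correct signs from incorrect ones in the core. Let $\phi\in[-1,1]$ be a function of the seed and of the messages for at most three pairs. For distinct core pairs $e,e'$, we have $\mathbb Eu_eu_{e'}=0$. Hence Lemma 9 gives, under the conditioned prior,
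$$|\mathbb E[u_eu_{e'}\phi]|=|\mathbb E[u_eu_{e'}(\mathbb E_\Theta\phi-\mathbb E_I\phi)]|\le Cp^{-\epsilon/4}.\tag{8}$$

Order the core pairs by decreasing $|U_e|$, breaking ties in a fixed way, and define
$$Z_f=\sum_{e\preceq f}u_e\operatorname{sign}(U_e),\qquad Z^*=\max_f|Z_f|.$$
For a fixed pair $f$, the event $\{e\preceq f\}$ depends only on the seed and the messages for $e$ and $f$. Expanding the square and applying (8) gives $\mathbb EZ_f^2\le h+Ch^2p^{-\epsilon/4}$.

In the chosen order, the partial sums start from zero and move by at most one. Their absolute values therefore visit $1,\dots,Z^*$, so $\sum_fZ_f^2\ge(Z^*)^3/3$. It follows that
$$\mathbb E(Z^*/h)^3\le3/h+Cp^{-\epsilon/4}.\tag{9}$$

Whatever $\hat t$ is, the selected core pairs form an initial segment of this order. With $y=Z^*/h+8\gamma$, we obtain
$$N_+\le N_-+yh,\qquad N_+\le h/2+yh,\qquad s\ge h.$$
If $y\ge1$ or $N_+\le\sqrt y\,h$, then $N_+/s\le\sqrt y$. Otherwise $N_-\ge(1-\sqrt y)N_+$, so $\mathrm{FDP}_{\rm dir}\ge(1-\sqrt y)/2$, while $N_+/s\le1/2+y$. In every case,
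$$N_+/s\le\mathrm{FDP}_{\rm dir}+2\sqrt y.$$
By (9), $2\,\mathbb E\sqrt y\le\delta$ if $\gamma$ is small and $d_0,p_0$ are large. The asserted inequality thus holds on average over the prior, and hence at some point of its support.

**Part (b).** Take $D=2$ and $N=d/2$, so that $\kappa=1$. Condition on the number of active nodes lying in $[d/4,d-1]$. This event has probability bounded away from zero, by Chebyshev's inequality for large $d$ and the Poisson approximation for bounded $d$. The degrees are then at most $d$, we have $s<2d$, and all edges have magnitude at least $c_1d\ell/(8m)$. The sign of $\Theta_{12}$ is $u_1u_2$. As in (8), $\mathbb E[u_1u_2\operatorname{sign}(U_{12})]=o(1)$, which proves the claim. ∎

### B.5 Proof of Proposition 6

Let $\mathsf A$ be the adjacency matrix of a complete bipartite graph with sides of sizes $d$ and $g$, together with isolated nodes. Take $\Theta=I-\rho\mathsf A$, where $\rho=\frac12\sqrt{\ell/m}$. The Neumann series gives $\|\Sigma-I\|_\infty\le\rho/(1-d\rho)$. It also gives $\Sigma_e\ge g\rho^2$ for the $\binom d2$ non-edges within the first side.

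By Bernstein's inequality and $K\le p$, with probability $1-o(1)$ every off-diagonal entry of every $S_k-\Sigma$ is at most $2.46\sqrt{\ell/m}$ in magnitude. The off-diagonal entries of $S_k$ then lie below the penalty. The optimality conditions give $\hat\Theta_k=\operatorname{diag}(1/S_{aa,k})$, and hence, uniformly in $e$,
$$\hat U_e=-(1+o_p(1))\sqrt n\,K^{-1}\sum_kS_{e,k}.$$

For the non-edges above, $\sqrt n\,\Sigma_e\ge gK\ell/(4\sqrt n)\ge6\sqrt\ell$. With probability $1-o(1)$, all sampling errors on this scale are at most $3\sqrt\ell$. Since $\hat t\le2\sqrt\ell$, all these non-edges are selected. There are only $dg$ true edges, so $\mathrm{FDP}_{\rm dir}\ge\binom d2/\{\binom d2+dg\}$. ∎

## Appendix C. Technical lemmas and their proofs

**Lemma 7** *Assume (C1) and $\Theta\in\mathcal G$, and fix a pilot satisfying (3). If $c_0$ is small enough, then every set $J$ of at most $2d$ nodes satisfies*
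$$\sum_{a,b\in J}E_{ab}^2\,\mathbb E(1-\Pi_{ab})\le C\tau_0|J|.$$

**Proof** Here $\mathbb E$ averages over block 1, and $\mathbb E_\mu$ averages over configurations. Put
$$V=P\Sigma P,\qquad\hat V=P\hat\Sigma_1P,\qquad y=\sqrt{m_0}\,Y_1,\qquad\nu=\sqrt{m_0}\,(E-E\Sigma E).$$
Then $y-\nu=-\sqrt{m_0}(\hat V-V)$. By (3), we have $\|V-P\|_\infty\le C\lambda$, $\|\nu\|_\infty\le C\sqrt\ell$ and $\sum_b\nu_{ab}^2\le Cd\ell$. If block 1 is regular, then also $\|\hat V-V\|_\infty\le C\lambda$ and $\|y\|_\infty\le C\sqrt\ell$. The symmetric matrix $Q=|V|/\Lambda^3$ has row sums at most one.

Constants in Steps 1–3 do not depend on $c_0$. We use throughout that $\beta\le c_0$ and $\beta^2d\le c_0^2\ell$.

*Step 1: the effect of selection on the scores.* Let either $f_{ab}=\Pi_{ab}$ for all $a\ne b$, or $f_{ab}=1-\Pi_{ab}$ for all $a\ne b$. Define matrices with zero diagonal by
$$x_{ab}=\mathbb E[f_{ab}\xi_{ab}],\qquad g_{ab}=\nu_{ab}^2\,\mathbb Ef_{ab},\qquad A_{ab}=\mathbb E[f_{ab}(1+y_{ab}^2+\nu_{ab}^2)]+p^{-10}.$$
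We claim that
$$|x_{ab}-g_{ab}|\le C\beta(A+QAQ)_{ab},\qquad A_{ab}\le x_{ab}+g_{ab}+C\,\mathbb Ef_{ab}+p^{-10}.\tag{10}$$
The second inequality follows from the definition of $\xi$.

For the first, let $\partial_{cc'}=\partial_{c'c}$ denote differentiation in the off-diagonal entry $y_{cc'}$. The matrix $\hat V$ is an average of $m_0$ outer products of independent $\mathcal N(0,V)$ vectors. Gaussian integration by parts in each vector gives, for a smooth function $\psi$ of the off-diagonal entries with polynomially bounded derivatives,
$$\mathbb E[(y_{ab}-\nu_{ab})\psi]=\sum_{c\ne c'}V_{ac}\,\mathbb E[\hat V_{c'b}\,\partial_{cc'}\psi].$$
Taking $\psi=(y_{ab}+\nu_{ab})f_{ab}$ yields
$$\begin{aligned}x_{ab}-g_{ab}={}&\mathbb E[(V_{aa}\hat V_{bb}+V_{ab}\hat V_{ab}-\hat\sigma^2_{ab})f_{ab}]\\&+\mathbb E\Big[(y_{ab}+\nu_{ab})\sum_{c\ne c'}V_{ac}\hat V_{c'b}\,\partial_{cc'}f_{ab}\Big].\end{aligned}\tag{11}$$

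Let $\chi_{ab}$ indicate that the pair is covered. Differentiating (1) gives $\partial_{cc'}f_{ab}=\pm2\beta y_{cc'}\operatorname{Cov}_\mu(\chi_{ab},\chi_{cc'})$. Moreover,
$$|\operatorname{Cov}_\mu(\chi_{ab},\chi_{cc'})|\le\sqrt{f_{ab}f_{cc'}},\qquad\sum_{c'}|\operatorname{Cov}_\mu(\chi_{ab},\chi_{cc'})|\le4dHf_{ab}.\tag{12}$$
The first bound is Cauchy–Schwarz. The second uses $\sum_{c'}\chi_{cc'}\le2dH$, together with the fact that $\chi_{ab}$ or $1-\chi_{ab}$ has mean $f_{ab}$.

On a regular block, the first integrand in (11) has magnitude at most $C\lambda f_{ab}=o(\beta)f_{ab}$. In the second, write $\hat V=V+(\hat V-V)$. By the second bound in (12), the term containing $\hat V-V$ has magnitude at most $C\beta\lambda\ell\,dHf_{ab}=o(\beta)f_{ab}$. By the first bound, the term containing $V$ has magnitude at most
$$C\beta\sum_{c\ne c'}Q_{ac}Q_{c'b}\{f_{ab}(y_{ab}^2+\nu_{ab}^2)+f_{cc'}y_{cc'}^2\}.$$
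The integrands have $L^2$ norm $O(p^3)$, so an irregular block contributes $O(p^{-47})\le\beta p^{-10}$. This proves (10).

*Step 2: nodes rarely reach their cap.* Fix $a$, and condition under $\mu$ on all the sets $J_t\setminus\{a\}$. Let $\mathcal T=\{t:a\in J_t\}$, and denote its conditional law by $\mu'$. The empty set is a feasible value of $\mathcal T$, so
$$\log\mu'(\mathcal T)\le\beta\sum_{b\ne a}\chi_{ab}\xi_{ab}-3\ell|\mathcal T|.$$
Since $\sum_{\mathcal T}p^{-2|\mathcal T|}\le(1+p^{-2})^{p^2}\le\exp(1)$, Jensen's inequality gives $\mathbb E_{\mu'}\log\{p^{-2|\mathcal T|}/\mu'(\mathcal T)\}\le1$. Combining these bounds and averaging,
$$\ell\,\mathbb E_\mu N_a\le1+\beta\sum_{b\ne a}\Pi_{ab}\xi_{ab}.\tag{13}$$

Put $\bar N=\max_a\mathbb E\,\mathbb E_\mu N_a$ and use (10) with $f=\Pi$. The rows of $\mathbb E\Pi$ sum to at most $2d\bar N$, and those of $g$ to at most $Cd\ell$. Hence
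$$|||A|||\le Cd(\ell+\bar N)+C\beta|||A|||.$$
For small $c_0$, the last term can be absorbed. Then (10) gives $\sum_bx_{ab}\le Cd\ell+C\beta d\bar N$. Taking expectations in (13),
$$\ell\bar N\le1+C\beta d\ell+C\beta^2d\bar N.$$
For small $c_0$, this implies $\bar N\le C(1+\beta d)\le C\ell/\beta$.

*Step 3: little error remains uncovered.* Now take $f=1-\Pi$, and fix $J$ with $1\le|J|\le2d$. Given a configuration, let $J'=\{a\in J:N_a<H\}$. Put $J'$ in the first empty position of the list, which exists because $pH<p^2$. The new list is a configuration. This map is at most $p^2$-to-one, because a preimage is recovered by emptying one position.

Let $\xi_{\rm new}$ be the total score of the newly covered pairs. The map multiplies the weight by $\exp(\beta\xi_{\rm new}-3\ell|J'|)$, so this factor has $\mu$-expectation at most $p^2$. Jensen's inequality gives $\mathbb E_\mu\xi_{\rm new}\le5\ell|J|/\beta$.

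The other uncovered pairs in $J$ contain a node with $N_a=H$. By Markov's inequality, their expected number is at most $2d|J|\bar N/H$. Their scores are $O(\ell)$ on a regular block, and an irregular block is again negligible. Step 2 therefore gives
$$1_J^\top x1_J\le C|J|\ell/\beta.\tag{14}$$

Let $\Gamma=\max_{1\le|J|\le2d}1_J^\top A1_J/|J|$. The vector $Q1_J$ is a convex combination of indicators of sets of size at most $|J|$. Splitting each such set into two parts of size at most $d$, and using that $A$ has nonnegative entries, gives $1_J^\top QAQ1_J\le4\Gamma|J|$.

By (10), $A_{ab}\le2x_{ab}+C+C\beta(A+QAQ)_{ab}$. With (14), this gives $\Gamma\le C(\ell/\beta+d)+C\beta\Gamma$. Thus $\Gamma\le C(\ell/\beta+d)$ for small $c_0$. Using (10) once more,
$$1_J^\top g1_J\le C|J|(\ell/\beta+\beta\Gamma)\le C|J|\ell/\beta.$$

Finally, fix $c_0$, so that $\ell/\beta=m_0\tau_0/c_0$. We have $m_0E_{ab}^2\le2\nu_{ab}^2+Cm_0d^2\lambda^4$, and the last term sums to $o(|J|)$ over $J\times J$. The diagonal contributes at most $C\ell|J|$. Dividing by $m_0$ proves the lemma. ∎

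The next lemma follows the approach of Liu (2013) and Javanmard and Javadi (2019).

**Lemma 8** *Assume (C1) and $\Theta\in\mathcal G$. The variables $T_e$ of Appendix B.2 satisfy:*

*(a) $\mathbb P(|T_e|\ge t)=G(t)(1+O(\ell^{-2}))$, uniformly in $e$ and $t\le3\sqrt\ell$;*

*(b) $\#\{e:|T_e|\ge t\}\le(1+o_p(1))p_1G(t)$, uniformly in $t\le t_p$;*

*(c) for a nonrandom set $\mathcal M$ with $|\mathcal M|\le p^{3/2}$ and a nonrandom $v=o(\sqrt\ell)$, $\ \#\{e\in\mathcal M:|T_e|\ge t-v\}=o_p(p_1G(t))$, uniformly in $0\le t\le t_p$.*

**Proof** The $T_e$ have unit variance and correlations
$$\varrho_{ab,a'b'}=\frac{\Theta_{aa'}\Theta_{bb'}+\Theta_{ab'}\Theta_{ba'}}{\sigma_{ab}\sigma_{a'b'}},$$
so $\sum_{e'}|\varrho_{e,e'}|\le C$. Each $T_e$ is a sum of $n'$ independent centred Gaussian quadratic forms. Such forms satisfy $\|\cdot\|_{L^j}\le(j-1)\|\cdot\|_{L^2}$ for $j\ge2$. By Cauchy–Schwarz, Zaitsev's condition holds for $(T_e,T_{e'})$ with $\alpha=C/\sqrt n$.

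Take neighbourhoods of radius $\ell^{-3}$. The approximation error is then smaller than every power of $1/p$, and $G(t\pm\ell^{-3})=G(t)(1+O(\ell^{-2}))$. This proves (a). Together with Gebelein's inequality, it also gives
$$\operatorname{Var}\Big(\frac{\#\{e:|T_e|\ge t\}}{p_1G(t)}\Big)\le\frac C{p_1G(t)}+\frac C{\ell^2}.$$

For a fixed $\eta>0$, take a grid in $[0,t_p]$ with $G(t^{(j)})=\min\{1,(1+\eta)^jG(t_p)\}$. It has $O(\ell)$ points. Since $p_1G(t_p)\to\infty$, the variance bounds sum to $o(1)$ over the grid. Chebyshev's inequality and monotonicity prove (b), as $\eta$ is arbitrary.

For (c), the expected count is at most $p^{3/2+o(1)}G(t)$. Markov's inequality on the same grid completes the proof. ∎

The last lemma is a hide-and-seek bound in the spirit of Shamir (2014). The comparison with an erasure channel in its proof is a known device; see Polyanskiy and Wu (2017).

**Lemma 9** *Assume (C1)–(C2). Let each machine send at most $3B$ bits, and let $\mathbb Q_\Theta$ be the joint law of the seed and all these messages. For every fixed $u$, the prior (7) satisfies*
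$$\mathbb E_\omega\operatorname{TV}(\mathbb Q_\Theta,\mathbb Q_I)\le Cp^{-\epsilon/4}.$$

**Proof** It suffices to fix the seed. Consider one machine, with core data $\mathbf X_A\in\mathbb R^{m\times D}$. Given $\mathbf X_A$, let $L$ be the density of an active column, averaged over $z_c$, relative to $\mathcal N(0,I_m)$. Let $\mathbb E_0$ average over $\mathbf X_A$ and an independent standard normal column.

*Step 1: a moment bound.* For independent copies $v_1,\dots,v_r$ of $\rho\,u\circ z_c$, put $S=\frac12\sum_{i\ne j}v_iv_j^\top$. By (C1), $\|S\|_F\le r^2D\rho^2/2\le r^2/(2\sqrt m)$. Gaussian integration gives
$$\mathbb E_0L^r=\mathbb E\det(I-2S)^{-m/2}\le\mathbb E\exp(m\operatorname{tr}S+2m\|S\|_F^2)\le C\Big\{\mathbb E\exp\Big(m\rho^2\tbinom Z2\Big)\Big\}^D,$$
where $Z$ is Binomial$(r,\kappa)$.

The expectation in braces is at most $\exp(r^4m\rho^2\kappa^2)$. This is immediate if $\kappa=1$. Otherwise $m\rho^2=c_1$, and it follows from $\mathbb P(Z\ge2)\le r^2\kappa^2/2$ and $\exp(c_1r^2/2)-1\le c_1r^2$. Since $r^4m\rho^2\kappa^2D=\ell$, we obtain $\mathbb E_0L^r\le Cp$.

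*Step 2: truncation.* Put $L_0=p^{\epsilon/2}$. On every machine, replace each active column with $L>L_0$ by a fresh standard normal column. Averaged over $\omega$, the probability of any replacement is at most
$$KN\,\mathbb E_0[L\,1\{L>L_0\}]\le CKNp\,L_0^{1-r}\le CKN/p\le Cp^{-\epsilon}.$$
In the modified experiment, the machines remain independent given $\omega$. The averaged density $\tilde L$ of an active column is at most $L_0+1\le2L_0$.

*Step 3: the information in one message.* Condition on $\mathbf X_A$, whose law does not depend on $\omega$. Let $M$ be the message computed from the modified data. The Kullback–Leibler divergence of its law given $\omega$ from its null law, averaged over $\omega$, equals
$$I(\omega;M)+\operatorname{KL}(\text{mixture law of }M\,\|\,\text{null law of }M).$$
Under the mixture, the modified columns $\mathbf X_c$ are independent with density $1-\pi+\pi\tilde L$. By data processing and the chi-square bound, the second term is at most $2p\pi^2L_0$.

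The posterior law of $\omega$ given the data is a product over columns. Each column has posterior probability of being active at most $\eta:=4\pi L_0\le1$. We may therefore generate $\omega$ from the data in two stages. First draw an independent set $\mathcal T$ that contains each column with probability $\eta$. Then declare all columns outside $\mathcal T$ inactive, and draw the state of each $c\in\mathcal T$ using only $\mathbf X_c$. Data processing, the chain rule and independence of the columns give
$$I(\omega;M)\le I(\mathbf X_{\mathcal T};M\mid\mathcal T)\le\eta\sum_{c>D}I(\mathbf X_c;M\mid\mathbf X_{D+1},\dots,\mathbf X_{c-1})\le3B\eta.$$

Removing the conditioning on $\mathbf X_A$ cannot increase the average divergence. Given $\omega$, divergences add over the machines. Their average total is therefore at most
$$CKL_0(N^2+NB)/p\le CL_0KBd^3/p\le Cp^{-\epsilon/2}.$$
Pinsker's inequality, Jensen's inequality and Step 2 complete the proof. ∎

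## References

H. Battey, J. Fan, H. Liu, J. Lu, and Z. Zhu. Distributed testing and estimation under sparse high dimensional models. *The Annals of Statistics*, 46:1352–1382, 2018.

M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In *STOC*, 2016.

C. Butucea and Y. I. Ingster. Detection of a sparse submatrix of a high-dimensional noisy matrix. *Bernoulli*, 19:2652–2688, 2013.

T. Cai, W. Liu, and X. Luo. A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *Journal of the American Statistical Association*, 106:594–607, 2011.

H. Gebelein. Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *ZAMM*, 21:364–379, 1941.

J. Jankova and S. van de Geer. Confidence intervals for high-dimensional inverse covariance estimation. *Electronic Journal of Statistics*, 9:1205–1229, 2015.

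A. Javanmard and H. Javadi. False discovery rate control via debiased lasso. *Electronic Journal of Statistics*, 13:1212–1253, 2019.

J. D. Lee, Q. Liu, Y. Sun, and J. E. Taylor. Communication-efficient sparse regression. *Journal of Machine Learning Research*, 18:1–30, 2017.

G. Leung and A. R. Barron. Information theory and mixing least-squares regressions. *IEEE Transactions on Information Theory*, 52:3396–3410, 2006.

W. Liu. Gaussian graphical model estimation with false discovery rate control. *The Annals of Statistics*, 41:2948–2978, 2013.

F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

W. K. Newey and J. M. Robins. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138, 2018.

E. Nezakati and E. Pircalabelu. Directional false discovery rate control via debiased and distributed procedures in Gaussian graphical models. LIDAM Discussion Paper ISBA 2023/24, 2023.

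Y. Polyanskiy and Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*. Springer, 2017.

Z. Ren, T. Sun, C.-H. Zhang, and H. H. Zhou. Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *The Annals of Statistics*, 43:991–1026, 2015.

O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. In *NeurIPS*, 2014.

W. Su, J. Qian, and L. Liu. Communication-efficient false discovery rate control via knockoff aggregation. arXiv:1506.05446, 2015.

L. Vuursteen, B. Szabó, A. van der Vaart, and H. van Zanten. Optimal testing using combined test statistics across independent studies. arXiv:2310.19541, 2023.

P. Xu, L. Tian, and Q. Gu. Communication-efficient distributed estimation and inference for transelliptical graphical models. arXiv:1612.09297, 2016.

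A. Yu. Zaitsev. On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. *Probability Theory and Related Fields*, 74:535–566, 1987.
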